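# General convergence of an order-raising iterative method with an arbitrary inner step

Claude

*Autonomous unpublished manuscript*

**Abstract** The three-step method of Cordero et al., for which Argyros and George found convergence balls, contains a free inner step. We ask whether some choice of this step makes the method converge from generic initial points. We consider irreducible algebraic families of complex polynomials with simple roots, and inner steps that fix the roots and are rational in the iterate and the parameters. Unless all members of the family are affinely equivalent, every such step produces attracting cycles of arbitrarily large period. In particular, no such step makes the method generally convergent for cubics, although generally convergent algorithms for cubics exist. Conversely, each single polynomial with simple roots, and also the family of all quadratics, admits inner steps of arbitrarily high order that give convergence almost everywhere. Towers of generally convergent methods of this form solve exactly the equations that are solvable by radicals.

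**Keywords** Newton-type method · Order of convergence · General convergence · Attracting cycles

**Mathematics Subject Classification** 65H04 · 65J15 · 37F10

## 1 Introduction

Let $F$ be a Fréchet-differentiable operator between Banach spaces, and write $U(a,\rho)$ for the open ball with center $a$ and radius $\rho$. For the equation

$$F(x)=0, \tag{1.1}$$

Argyros and George [1] studied the method

$$
\begin{aligned}
\beta_n&=\alpha_n-F'(\alpha_n)^{-1}F(\alpha_n),\\
\gamma_n&=\varphi(\alpha_n,\beta_n),\\
\alpha_{n+1}&=\gamma_n-F'(\beta_n)^{-1}F(\gamma_n),
\end{aligned}\tag{1.2}
$$

introduced by Cordero et al. [4]. If $F$ is smooth and the inner step $\varphi$ has order $m\ge2$, the last substep raises the order to $m+2$. The analysis in [1] supplies a ball of safe initial points.

Since $\varphi$ is at our disposal, one may hope for more than a ball. *Can $\varphi$ be chosen so that (1.2) converges for generic equations and generic initial points?* The question already arises for a test problem of [1].

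**Example 1.1** Add a free term to the operator of [1, Example 3.1], and consider on the complex space $C[0,1]$

$$F_\lambda(x)(s)=x(s)-5s\int_0^1\theta\,x(\theta)^3\,d\theta-\lambda s .$$

For $x(s)=zs$ we get $F_\lambda(x)(s)=-(z^3-z+\lambda)s$. On this line, (1.1) is a family of cubic equations.

The closest earlier work is due to McMullen [8]. He proved that no rational iteration is generally convergent for all polynomials of a given degree $d\ge4$. He also constructed one that is generally convergent for cubics (see also [7]). Doyle and McMullen [6] found such iterations for special families of higher degree, and used them to solve the quintic.

Extraneous attractors and related dynamics have been studied for many particular methods [3, 5, 12, 13]. For a method that fixes $\infty$, failure on cubics follows from the classification in [8]. In (1.2), however, $\varphi$ may have any degree and need not fix $\infty$. It could be McMullen's own algorithm, or be designed to compensate for the last substep.

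Call two polynomials *similar* if an affine map carries the roots of one onto the roots of the other. For polynomials with simple roots, and rational inner steps that fix the roots, we prove the following.

- Method (1.2) can be generally convergent on an irreducible algebraic family only if all its members are similar (Theorem 2.1). Thus it fails for cubics, and towers of such methods cannot solve the quintic.
- Every single polynomial admits successful inner steps of arbitrarily high order (Theorem 2.2). For families with single-valued roots, similarity is therefore necessary and sufficient.
- The family of all quadratics admits successful inner steps of every order $m\ge2$. No inner step of order $m\ge3$ keeps Newton's two half-planes as basins (Theorem 2.3).

Section 2 contains the statements and proofs. Section 3 returns to Example 1.1 and gives an explicit failure of the fifth-order method of [4].

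## 2 General convergence analysis

A *family* consists of an irreducible quasi-projective complex variety $\Lambda$ and monic polynomials $p_\lambda$, $\lambda\in\Lambda$, of degree $d\ge2$. Their roots are simple and their coefficients are regular functions of $\lambda$. Let $K=\mathbb C(\Lambda)$. We often omit $\lambda$.

Since $\beta_n$ is rational in $\alpha_n$, we regard $\varphi$ as a function of one variable. An *inner step* is an element $\varphi\in K(z)$ that fixes each root $r$ of $p_\lambda$ for generic $\lambda$. It has order at least $m$ if $\varphi(z)-r=O((z-r)^m)$ at each root. Method (1.2) is the iteration of

$$T=\varphi-\frac{p\circ\varphi}{D}, \tag{2.1}$$

where

$$D=p'\circ N,\qquad N(z)=z-\frac{p(z)}{p'(z)} . \tag{2.2}$$

This construction commutes with affine changes of $z$ and is unaffected by multiplying $p$ by a constant. At a root $r$,

$$D(z)=p'(r)+O((z-r)^2). \tag{2.3}$$

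Hence $T$ has order at least $m+\min\{m,2\}$. In particular, the roots are superattracting fixed points, and $\deg T\ge2$.

We tacitly pass to a smooth Zariski open subset of $\Lambda$ on which $\varphi$, $D$ and $T$ are defined and have constant degrees. The method is *generally convergent* on the family if the orbit of $z$ under $T_\lambda$ tends to a root of $p_\lambda$ for all $(\lambda,z)$ in an open dense set. An attracting cycle of period greater than one excludes this, because it persists when $\lambda$ is perturbed.

We use two known results on rational maps of degree at least two.

$(\mathcal R)$ *If the periods of the attracting cycles in an algebraic family are bounded, then either all its members are Möbius conjugate or all are Lattès maps.* This is McMullen's rigidity theorem [8, Theorem 2.2]. Bounded periods imply the stability assumed there [10, Theorem 4.2]. Lattès maps have no attracting cycles.

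$(\mathcal S)$ *Let a nonempty set of attracting fixed points be given. If every critical point lies in one of their basins or is mapped to a repelling fixed point, then the union of these basins is open, dense and of full measure.* The classification of Fatou components [11] identifies this union with the Fatou set, and [10, Theorem 3.9] shows that the Julia set has measure zero.

**Theorem 2.1** *Suppose that the family contains two polynomials that are not similar.*

*(a) For every inner step $\varphi$, the maps $T_\lambda$ given by (2.1) and (2.2) have, as $\lambda$ varies, attracting cycles of arbitrarily large period. In particular, (1.2) is not generally convergent.*

*(b) Replace (2.2) by any nonzero $D\in K(z)$ such that each $D_\lambda$ has at most $\nu$ distinct finite zeros and poles in total. The same conclusion holds for (2.1) whenever $T$ has order at least $k$ at the roots, with $k>1+2\nu/d$.*

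*Proof* Any two quadratics with simple roots are similar, so $d\ge3$.

Each similarity class is closed in $\Lambda$ for the Euclidean topology. Indeed, the roots stay distinct in a limit, and an affine map is determined by its values at two points. Nonempty Zariski open subsets of $\Lambda$ are dense and connected, so each of them meets infinitely many classes.

We shall use the following property of (2.1):

$$\text{every finite simple pole of }T_\lambda\text{ is a zero or a pole of }D_\lambda. \tag{2.4}$$

To see this, consider a point where $D$ is finite and nonzero. If $\varphi$ is finite there, so is $T$. If $\varphi$ has a pole of order $l$, then $T$ has a pole of order $dl>1$.

Suppose now that the periods are bounded. By $(\mathcal R)$, there are a rational map $S$ and Möbius maps $M_\lambda$ with

$$M_\lambda\circ T_\lambda\circ M_\lambda^{-1}=S.$$

Let $A_\lambda$ be the image under $M_\lambda$ of the roots of $p_\lambda$, and put $\omega_\lambda=M_\lambda(\infty)$. The pair $(A_\lambda,\omega_\lambda)$ determines the similarity class of $p_\lambda$. Since $A_\lambda$ consists of fixed points of $S$, it has only finitely many possible values. Hence there is a set $A$ for which

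$$W=\{\omega_\lambda:A_\lambda=A\}$$

is infinite. Conjugating $S$, we may assume that $0\in A$ and $\infty\notin A$. Then $S(x)=O(x^2)$ at $0$.

For (b), choose $\lambda$ such that $\omega_\lambda$ is not a critical value of $S$. All poles of $T_\lambda$ are then simple, so (2.4) gives $\deg T_\lambda\le\nu+1$. Counting critical points yields

$$d(k-1)\le 2\deg T_\lambda-2\le2\nu,$$

contrary to the hypothesis.

For (a), define a polynomial in $s$, with coefficients rational in $x$, by

$$q_x(s)=\prod_{a\in A}\frac{x-S(x)+(S(x)-a)s}{x-a}. \tag{2.5}$$

Note that $q_x(1)=1$. As $x\to0$, the factor with $a=0$ tends to $1$, and each other factor tends to $s$. Thus $q_x(s)\to s^{d-1}$ coefficientwise, and

$$
\begin{aligned}
h_1(x)&:=q_x'(1)\longrightarrow d-1,\\
h_2(x)&:=q_x'\Big(1-\frac1{h_1(x)}\Big)\longrightarrow(d-1)\Big(\frac{d-2}{d-1}\Big)^{d-2}\ne0 .
\end{aligned}\tag{2.6}
$$

So $h_1$ and $h_2$ are nonzero rational functions. Let $E$ be the finite set consisting of their zeros and poles, the point $\infty$, and the poles, fixed points and critical points of $S$.

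Choose $\omega\in W\setminus S(E)$, a parameter $\lambda$ with $(A_\lambda,\omega_\lambda)=(A,\omega)$, and a point $x$ with $S(x)=\omega$. Then $\omega$ is finite and $x\notin E$.

The function $y=1/(M_\lambda(z)-\omega)$ is an affine coordinate on the $z$-plane. In this coordinate, $p_\lambda$ is a constant multiple of $\prod_{a\in A}(1+(\omega-a)y)$, and

$$T_\lambda(y)=\frac1{S(\omega+1/y)-\omega}.$$

Make the further linear change $y=s/(x-\omega)$. The polynomial becomes a constant multiple of $q_x(s)$. Since $x$ is not critical for $S$, the map $T_\lambda$ has a simple pole at $s=1$. But the value of $D$ for $q_x$ at $s=1$ is $h_2(x)$, which is finite and nonzero. This contradicts (2.4). $\square$

Next we show that no individual polynomial is an obstruction. The following two constructions place poles close to the roots. They are singular perturbations in the spirit of [9].

**Theorem 2.2** *Let $p$ be a polynomial of degree $d\ge2$ with simple roots, and let $m\ge1$. There is a rational inner step of order at least $m$ for which (1.2) converges to a root from an open dense set of full measure.*

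*Proof* Translate so that the roots are $r_0=0,r_1,\dots,r_{d-1}$. Let $Q(z)$ be $z^m$ times the numerator of $D$ in lowest terms. Then $Q(r_j)\neq0$ for $j\ge1$. Fix $n\ge\max\{4,\deg Q\}$, and for $\varepsilon>0$ put

$$u_j(z)=\frac{\varepsilon^nQ(z)}{(z-r_j)^n},\qquad
\varphi=\frac{\sum_{j\ge1}r_ju_j}{1+\sum_{j\ge1}u_j}. \tag{2.7}$$

This step has order at least $m$ at $0$ and at least $n\ge m$ at the other roots. By $(\mathcal S)$, it suffices to show that, for small $\varepsilon$, all critical points of $T$ lie in the basins of the roots.

Choose $\rho$ so that the closures of the discs $U(r_j,\rho)$ are disjoint and contain no zero or pole of $D$. Outside the discs with $j\ge1$, both $u_j$ and $u_j/D$ are uniformly $O(\varepsilon^n)$, by the choice of $Q$ and because $D(\infty)=\infty$. Since $p(0)=0$, it follows that $T=O(\varepsilon^n)$ there. For large $L$ and $L\varepsilon\le|z-r_j|\le\rho$, we likewise have $T=O(L^{-n}+\varepsilon^n)$.

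Fix $L$ large. For small $\varepsilon$, the set

$$\Omega=\widehat{\mathbb C}\setminus\bigcup_{j\ge1}U(r_j,L\varepsilon)$$

contains $U(0,\rho)$ and is mapped into $U(0,\rho/2)$. By the Schwarz lemma, $\Omega$ lies in the basin of $0$.

Now fix $j\ge1$ and write $z=r_j+\varepsilon\zeta$ with $|\zeta|\le2L$. From (2.7),

$$\varphi-r_j=\zeta^n\,\frac{-r_j+O(\varepsilon)}{\zeta^n+Q(r_j)+O(\varepsilon)}, \tag{2.8}$$

where the error terms are holomorphic in $\zeta$. Thus $\varphi$ tends to

$$\psi(\zeta)=\frac{r_jQ(r_j)}{\zeta^n+Q(r_j)},$$

whose only finite critical point is $0$. Put $g(w)=w-p(w)/p'(r_j)$. By (2.3),

$$T=g(\varphi)+p(\varphi)\,\eta,\qquad \eta=O(\varepsilon^2),\quad \frac{d\eta}{d\zeta}=O(\varepsilon^2). \tag{2.9}$$

For $|\zeta|\le\varepsilon^{1/2}$, these formulas and $n\geq4$ give $T-r_j=O(\varepsilon^2)$. So $U(r_j,\varepsilon^{3/2})$ lies in the basin of $r_j$. Every point outside the basins therefore lies in one of the annuli

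$$\varepsilon^{3/2}\le|z-r_j|<L\varepsilon,\qquad j\ge1. \tag{2.10}$$

Suppose that, along a sequence $\varepsilon\to0$, there is a critical point $z_\varepsilon$ outside the basins. Its image is also outside the basins. After passing to a subsequence, we have $z_\varepsilon=r_j+\varepsilon\zeta_\varepsilon$ with $j$ fixed and $\zeta_\varepsilon\to\zeta_0$, and $T(z_\varepsilon)$ lies in the annulus (2.10) about a fixed root $r_i$.

Since $T(z_\varepsilon)$ is bounded, so is $\varphi(z_\varepsilon)$. Hence $w_0=\psi(\zeta_0)$ is finite, and $g(w_0)=r_i$. Differentiating (2.9) at the critical point gives

$$g'(\varphi)\frac{d\varphi}{d\zeta}=O(\varepsilon^2).$$

At the same point we have $|\varphi-w_0|\le C|d\varphi/d\zeta|$. If $\zeta_0\ne0$, this holds because $\psi'(\zeta_0)\ne0$. If $\zeta_0=0$, then $w_0=r_j$ and it follows from (2.8).

Finally, $|g(w)-g(w_0)|\le C|g'(w)||w-w_0|$ near $w_0$, as for any nonconstant holomorphic function. Combining these three estimates with (2.9), we obtain $T(z_\varepsilon)-r_i=O(\varepsilon^2)$. This contradicts the lower bound in (2.10). $\square$

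The step (2.7) uses the roots of $p$. For quadratics, the coefficients suffice.

**Theorem 2.3** *(a) For every $m\ge2$ there is an inner step of exact order $m$, rational in $z$ and the coefficients, for which (1.2) is generally convergent on the family of all quadratics with simple roots. The method has exact order $m+2$ and converges almost everywhere for each such quadratic.*

*(b) Let $p(z)=z^2-1$ and let $\varphi$ be any inner step. The basins of $\pm1$ under (1.2) are the half-planes $\pm\operatorname{Re}z>0$ if and only if*

$$\varphi(z)=N(z)+\kappa\,\frac{z^2-1}{2z}\qquad\text{with }\kappa^2\in[-1,1].$$

*In particular, this never happens when $\varphi$ has order at least three.*

*Proof* For $p(z)=z^2-1$ we have $N(z)=(z^2+1)/(2z)$ and

$$T=\frac{N^2+1-(\varphi-N)^2}{2N}, \tag{2.11}$$

where exponents denote powers.

(a) It suffices to find an odd $\varphi$ for this polynomial. Indeed, $c+\sqrt a\,\varphi((z-c)/\sqrt a)$ is then rational in $z,a,c$ and serves for $(z-c)^2-a$.

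For $m=2$, take $\varphi=N$. Then $T=N\circ N$, whose only critical points are $\pm1$.

For $m\ge3$, put $u=z^2-1$ and

$$P(z)=\frac{\int_0^z(1-t^2)^{m-1}dt}{\int_0^1(1-t^2)^{m-1}dt},\qquad
\varphi=\frac{u^mN+\varepsilon^mP}{u^m+\varepsilon^m}.$$

This step is odd and has exact order $m$. The identity

$$T-1=\frac{(\varphi-1)\big(2(N-1)-(\varphi-1)\big)}{2N}$$

shows that $T$ has exact order $m+2$.

We have $\varphi-N=\chi\,(P-N)$ with $\chi=\varepsilon^m/(u^m+\varepsilon^m)$. This is $O(1/z)$ at infinity, so $T(z)\sim z/4$, and $\infty$ is a repelling fixed point.

As $\varepsilon\to0$, the map $T$ tends to $N\circ N$ in the spherical metric, locally uniformly on $\widehat{\mathbb C}\setminus\{\pm1\}$. This follows from (2.11), after dividing numerator and denominator by $N^2$ near $0$ and $\infty$. Hence all critical points of $T$ approach $\pm1$. By symmetry, we need only consider those near $1$.

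Use $u$ as a coordinate there. Since $N-1$ vanishes to order two and $P-1$ to order $m\geq3$, (2.11) gives

$$T-1=u^4\,b(u)\big(1-\chi^2e(u)\big), \tag{2.12}$$

where $b$ and $e$ are holomorphic and independent of $\varepsilon$, with $b(0)\ne0$ and $e(0)=1$. For $L\varepsilon\le|u|\le\rho$,

$$\frac{u}{T-1}\frac{dT}{du}=4+O(\rho)+O(L^{-2m}).$$

If $\rho$ is small and $L$ is large, this region contains no critical point.

For $u=\varepsilon\zeta$ with $|\zeta|\le2L$, the function $\varepsilon^{-4}(T-1)$ tends spherically to

$$b(0)\,\zeta^4\big(1-(1+\zeta^m)^{-2}\big).$$

Both $T$ and this limit have double poles at the points $\zeta^m=-1$. By Hurwitz's theorem, fixed small neighborhoods of these points contain no other critical point of $T$. At every remaining critical point near $1$, (2.12) therefore gives $T-1=O(\varepsilon^4)$.

On $|u|\le\varepsilon/2$ we have $|T-1|\le C|u|^4$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, this neighborhood of $1$ lies in its basin and contains the critical values just found. Thus each critical point is attracted to a root or is mapped to $\infty$, and $(\mathcal S)$ applies.

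(b) Suppose that the basins are the half-planes. Then $T$ is conjugate to a Blaschke product. Its poles lie on the extended imaginary axis, where it has no critical points, so they are simple.

By (2.11), $\varphi$ then has no poles except possibly simple ones at $0$ and $\infty$. Since $\varphi-N$ vanishes at $\pm1$, the step has the stated form for some $\kappa\in\mathbb C$. For such a step,

$$T=\frac{1-\kappa^2}{2}\,N+\frac{1+\kappa^2}{2}\,\frac1N .$$

The map $N$ takes the right half-plane onto itself. Letting $N$ tend to $0$ and to $\infty$ within it, we see that $T$ preserves this half-plane only if both coefficients are real and nonnegative. This means $\kappa^2\in[-1,1]$.

Conversely, for such $\kappa$ the map $T$ preserves each half-plane. By the Schwarz lemma, each is attracted to the root it contains. $\square$

A *tower* of methods (1.2), modeled on [6], is a chain $K=K_0\subset K_1\subset\dots\subset K_l$. Each $K_{i+1}$ is obtained by adjoining a root of a polynomial over $K_i$ for which some inner step makes (1.2) generally convergent.

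**Corollary 2.4** *(a) Some inner step makes (1.2) generally convergent on the family of all polynomials of degree $d\ge2$ with simple roots if and only if $d=2$.*

*(b) Suppose that the roots of $p_\lambda$ are regular functions on $\Lambda$. Then some inner step makes (1.2) generally convergent if and only if all $p_\lambda$ are similar. In that case its order can be arbitrarily high.*

*(c) A polynomial over $K$ splits in some tower of methods (1.2) if and only if it is solvable by radicals. In particular, no such tower solves the general quintic.*

*Proof* Part (a) follows from Theorems 2.1 and 2.3.

In (b), necessity is Theorem 2.1. If all $p_\lambda$ are similar, the ratios $(r_j-r_0)/(r_1-r_0)$ take finitely many values and so are constant. Apply Theorem 2.2 to the polynomial with these constants as roots, and conjugate by $z\mapsto r_0+(r_1-r_0)z$.

For (c), suppose that (1.2) is generally convergent for $p\in K_i[z]$. Let $c\in K_i$ be the mean of the roots, and choose a root $r\ne c$. By Theorem 2.1, the algebraic functions $(r_j-c)/(r-c)$ take finitely many values and so are constant. Hence $r-c$ generates the splitting field.

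The product of the nonzero differences $r_j-c$ lies in $K_i$ and is a nonzero constant times a positive power of $r-c$. The splitting field is therefore generated by one radical, and each step of a tower is a cyclic extension.

Conversely, Newton's method is generally convergent for $z^k-a$. This follows from $(\mathcal S)$, since its only possible critical point other than the roots is $0$, which is mapped to $\infty$. Thus $\varphi=N$, which gives $T=N\circ N$, extracts every radical. $\square$

**Remark 2.5** (a) The proof of Theorem 2.1(a) also applies to $D(z)=p'(z-\theta p(z)/p'(z))$ for any constant $\theta\ne d-1$. The second limit in (2.6) becomes $(d-1)(1-\theta/(d-1))^{d-2}$, which is still nonzero. This covers a derivative frozen at $\alpha_n$ or at the midpoint of $\alpha_n$ and $\beta_n$.

(b) Some condition on the point where the derivative is frozen is needed. Let $M$ be McMullen's generally convergent map for $p(z)=z^3+az+b$, and put

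$$\varphi=M-\frac{4p(M)}{3M^2},\qquad \delta=\frac{\varphi+M/2}{\sqrt3}.$$

Expansion gives

$$p(\varphi)-(\varphi-M)p'(\delta)=p(M)+\tfrac34M^2(\varphi-M)=0.$$

Hence $\varphi-p(\varphi)/p'(\delta)=M$ is generally convergent. By Theorem 2.1(b), however, no fixed rational choice of $D$ allows generally convergent methods of unbounded order for cubics.

(c) The half-plane property in Theorem 2.3(b) is the subject of the Cayley quadratic test [2]. The theorem settles that property for all inner steps at once.

(d) The necessity of similarity holds for every family. The extra hypothesis in Corollary 2.4(b) can always be met by passing to a finite cover of $\Lambda$. Without such a cover, we have proved sufficiency only for quadratics and, with $\varphi=N$, for the families $z^k-a$.

## 3 Numerical examples

**Example 3.1** Return to Example 1.1, and let $\ell$ be the line of functions $zs$. Suppose that $\varphi$ preserves $\ell$ and acts on it as an inner step, rational in $(z,\lambda)$. Suppose also that, for $(z,\lambda)$ off some algebraic curve $Z$, one step of (1.2) is defined and continuous near $zs$ in $C[0,1]$. Both choices of $\varphi$ in [1, Remark 2.2(g)] have these properties.

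The cubics $z^3-z+\lambda$ are not all similar, since the mean of the roots is itself a root only for $\lambda=0$. By Theorem 2.1, there are attracting cycles on $\ell$ of arbitrarily large period, each persisting on an open set of parameters.

We can choose such a cycle to avoid $Z\cup\{z=\infty\}$. Indeed, on each component of this set, either all points are periodic with bounded period, or each period occurs for only finitely many $\lambda$.

Modulo $\ell$, both $F_\lambda$ and $F_\lambda'(x)$ act as the identity. The last substep of (1.2) therefore always lands in $\ell$. By continuity, a whole ball of $C[0,1]$ is attracted to the cycle. So, for a nonempty open set of $\lambda$, the method fails on a ball of initial functions.

**Example 3.2** Take the trapezoidal step $\varphi(z)=z-2p(z)/(p'(z)+D(z))$, which gives the fifth-order method of [4], and let

$$p(z)=1-z-\frac{1537}{15104}z^2+\frac{8379}{7552}z^3 .$$

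Starting from $\alpha_0=0$, we obtain exactly

$$\beta_0=1,\qquad p'(\beta_0)=\frac{17}8,\qquad \gamma_0=-\frac{16}9,\qquad p(\gamma_0)=-\frac{34}9,\qquad \alpha_1=0 .$$

Moreover, $D'(0)\approx-1.3134$, $\varphi'(0)\approx0.3806$ and $p'(\gamma_0)\approx9.8816$. Therefore

$$T'(0)=\varphi'(0)\Big(1-\frac{p'(\gamma_0)}{D(0)}\Big)+\frac{p(\gamma_0)D'(0)}{D(0)^2}\approx-0.290 .$$

All orbits starting near $0$ converge to $0$, although $p(0)=1$.
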